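# A SHORT PROOF OF THE RATES OF A SMOOTHED AUGMENTED LAGRANGIAN SCHEME WITH NONSMOOTH STOCHASTIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang and Shanbhag (2024) introduced a smoothed, sampled and inexact augmented Lagrangian (AL) scheme for convex programs with expectation-valued constraints. For a constant penalty parameter, they bounded the dual sub-optimality by $\mathcal O(1/K)$, and the primal infeasibility and sub-optimality by $\mathcal O(1/\sqrt K)$. We derive these results by summing two elementary inequalities, one read from the multiplier update and one from the closed form of the AL function. The proof takes no derivatives and uses no proximal theory or Slater point. It gives $\mathcal O(1/K)$ for all three quantities under a weaker summability condition.

## 1 INTRODUCTION

The problem of interest is

$$\min_{\mathbf x\in\mathcal X}\ \left\{f(\mathbf x)\triangleq\mathbb E[\tilde f(\mathbf x,\boldsymbol\xi)]\ \middle|\ g(\mathbf x)\triangleq\mathbb E[\tilde g(\mathbf x,\boldsymbol\xi)]\le 0\right\},\tag{NSCopt}$$

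where $\mathcal X\subseteq\mathbb R^n$ is convex and compact. The integrand $\tilde f$ and the $m$ components of $\tilde g$ are convex in $\mathbf x$ but need not be differentiable. The variance-reduced AL scheme (**VR-AL**) of Zhang and Shanbhag (2024) smooths these functions, minimizes the AL function approximately, and updates the multiplier from a mini-batch.

Their main result (Propositions 9–11) concerns the averaged iterates after $K$ outer iterations with a constant penalty $\rho$. Let $f^*$ be the optimal value, $\mathcal D_\rho$ the augmented dual function, and $d_-$ the distance to $\mathbb R^m_-$. The result states that

$$\mathbb E[f^*-\mathcal D_\rho(\bar\lambda_K)]\le\mathcal O(\tfrac1K),\qquad \mathbb E[d_-(g(\bar{\mathbf x}_K))]\le\mathcal O(\tfrac1{\sqrt K}),\qquad -\mathcal O(\tfrac1{\sqrt K})\le\mathbb E[f(\bar{\mathbf x}_K)]-f^*\le\mathcal O(\tfrac1K).$$

We give a short, self-contained proof of a stronger statement.

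### 1.1 Prior Research

(a) **Analyses through the dual.** Rockafellar (1973, 1976) interpreted the AL method of Hestenes (1969) and Powell (1969) as a gradient or proximal point method on the dual. Zhang and Shanbhag (2024) follow this route. They use Moreau envelopes, nonexpansiveness of the proximal map, an error estimate for the dual gradient, and perturbation bounds for the smoothed duals and their maximizers, the last imported from Zhang et al. (2024). Proximal arguments also underlie the work of Wang and Ding (2022) on stochastic objectives and of Burns and Liang (2026) on linear constraints.

(b) **Primal analyses.** The simplest analysis of the inexact AL method known to us is that of Xu (2021, Theorem 4 in arXiv:1711.05812). For deterministic problems without smoothing, it already gives primal rates of $\mathcal O(1/K)$ under summable errors, and it allows dual steps shorter than the penalty. It combines three-point identities with a split of the constraints into two index sets to obtain an inequality for every test multiplier. A further lemma extracts the rates by choosing the test multiplier as a function of the output. Under sampling, that choice is correlated with the noise and needs additional care. The dual rate is not part of that theorem.

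(c) **Drift arguments.** Nedić and Ozdaglar (2009) bound the infeasibility of averaged iterates in dual subgradient methods by telescoping the multiplier update. In the drift-plus-penalty method, Neely (2014) telescopes both the update and the change in the squared multiplier norm (the *drift*), and joins the two through a Lagrange multiplier, without a Slater condition. We borrow this outline. That method minimizes only an upper bound on the drift plus the objective, and so incurs a constant error at every step. Yu and Neely (2017) reach $\mathcal O(1/K)$ for deterministic problems with a modified update.

**Gap:** *The existing proof for (VR-AL) passes through the perturbation theory of the dual and loses a factor $\sqrt K$ in the primal rates.*

### 1.2 Contributions and Organization

Our starting point is that the classical closed form of the AL function is exactly the objective plus the scaled drift of the noise-free update. The accuracy requirement on the subproblem is therefore already a telescoping inequality. Smoothing is handled by monotonicity, and sampling adds one variance term. Keeping $\mathcal D_\rho(\lambda_k)$ in this inequality yields the dual rate and the multiplier bound together. We need none of the tools in (a), and no index sets, test multipliers or conversion lemma as in (b).

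Section 2 describes the scheme. Section 3 proves the three $\mathcal O(1/K)$ rates, along with the last-iterate rate $\mathcal O(1/\rho_k)$ that Zhang and Shanbhag sketch for increasing penalties. Section 4 concludes.

## 2 THE SMOOTHED STOCHASTIC AUGMENTED LAGRANGIAN SCHEME

Vector inequalities are componentwise, $\mathbf 1$ is the vector of ones, and $\|Z\|_{L^2}\triangleq(\mathbb E\|Z\|^2)^{1/2}$. If $\Pi_+$ denotes the componentwise positive part, then $d_-(u)=\|\Pi_+(u)\|$. Hence

$$u\le v\quad\Longrightarrow\quad d_-(u)\le d_-(v)\le\|v\|.\tag{1}$$

Completing the square in the definition of the AL function gives its usual closed form (Rockafellar 1973):

$$\begin{aligned}\mathcal L_\rho(\mathbf x,\lambda)&\triangleq\min_{\mathbf v\ge0}\left\{f(\mathbf x)+\lambda^\top(g(\mathbf x)+\mathbf v)+\tfrac\rho2\|g(\mathbf x)+\mathbf v\|^2\right\}\\&=f(\mathbf x)+\tfrac1{2\rho}\left(d_-(\lambda+\rho g(\mathbf x))^2-\|\lambda\|^2\right).\end{aligned}\tag{2}$$

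The function $\mathcal D_\rho(\lambda)\triangleq\inf_{\mathbf x\in\mathcal X}\mathcal L_\rho(\mathbf x,\lambda)$ is concave, since the first line exhibits it as an infimum of affine functions of $\lambda$.

For $\eta>0$, let $f_\eta=\mathbb E[\tilde f_\eta(\bullet,\boldsymbol\xi)]$ and $g_\eta=\mathbb E[\tilde g_\eta(\bullet,\boldsymbol\xi)]$ be smoothings in the sense of Beck and Teboulle (2012). We use only the following part of the hypotheses of Zhang and Shanbhag.

**Assumption 1** *(a) There is a $\beta\ge0$ such that, for every $\eta>0$, the functions $f_\eta$ and $g_\eta$ are continuous on $\mathcal X$ and*

$$f_\eta\le f\le f_\eta+\beta\eta,\qquad g_\eta\le g\le g_\eta+\beta\eta\mathbf 1.\tag{3}$$

*(b) A KKT pair $(\mathbf x^*,\lambda^*)$ exists. Thus $\mathbf x^*$ is feasible, $f(\mathbf x^*)=f^*$, $\lambda^*\ge0$, and*

$$f^*\le f(\mathbf x)+(\lambda^*)^\top g(\mathbf x)\qquad\text{for all }\mathbf x\in\mathcal X.\tag{4}$$

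*(c) $\mathbb E\|\tilde g_\eta(\mathbf x,\boldsymbol\xi)-g_\eta(\mathbf x)\|^2\le\nu^2$ for all $\mathbf x\in\mathcal X$ and $\eta>0$.*

Define $\mathcal L_{\eta,\rho}$ and $\mathcal D_{\eta,\rho}$ by replacing $(f,g)$ with $(f_\eta,g_\eta)$. Since $f_\eta\le f$, $g_\eta\le g$ and $g(\mathbf x^*)\le0$, relations (1) and (2) give

$$\mathcal D_{\eta,\rho}(\lambda)\le\mathcal D_\rho(\lambda)\le\mathcal L_\rho(\mathbf x^*,\lambda)\le f^*\qquad\text{for all }\lambda\in\mathbb R^m.\tag{5}$$

In the scheme below, $\mathcal F_k$ is the history before iteration $k$.

> **Scheme (VR-AL).** Fix $\mathbf x_0\in\mathcal X$, $\lambda_0$ and positive sequences $\{\rho_k,\epsilon_k,\eta_k,M_k\}$, and let $b\ge0$. For $k=0,1,\dots$
>
> [1] Find $\mathbf x_{k+1}\in\mathcal X$ with $\mathbb E[\mathcal L_{\eta_k,\rho_k}(\mathbf x_{k+1},\lambda_k)-\mathcal D_{\eta_k,\rho_k}(\lambda_k)\mid\mathcal F_k]\le\epsilon_k\eta_k^b$ a.s.
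>
> [2] Set $\lambda_{k+1}=\Pi_+(\lambda_k+\rho_k\bar g_k)$, where $\bar g_k$ is the mean of $\tilde g_{\eta_k}(\mathbf x_{k+1},\xi)$ over $M_k$ fresh independent samples.

Step [2] is the update of Zhang and Shanbhag with their equation (3) substituted in. We write it as

$$\lambda_{k+1}=\Pi_+(u_k+e_k),\qquad u_k\triangleq\lambda_k+\rho_kg_{\eta_k}(\mathbf x_{k+1}),\qquad e_k\triangleq\rho_k\left(\bar g_k-g_{\eta_k}(\mathbf x_{k+1})\right).$$

Because the samples are fresh and independent,

$$\mathbb E[e_k\mid\mathcal F_k,\mathbf x_{k+1}]=0,\qquad\mathbb E\|e_k\|^2\le\nu^2\rho_k^2/M_k.\tag{6}$$

The functions in (3) are bounded on $\mathcal X$. By induction each $\lambda_k$ is square integrable, so all expectations below are finite.

**Assumption 2** *The errors $a_k\triangleq\rho_k\epsilon_k\eta_k^b+\beta\rho_k\eta_k+\frac{\nu^2\rho_k^2}{2M_k}$ are summable.*

Zhang and Shanbhag require summability of $\sqrt{2\rho_k\epsilon_k\eta_k^b}+2\sqrt{\rho_k\eta_k}+\nu\rho_k/\sqrt{M_k}$. This implies Assumption 2, since a nonnegative summable sequence is square summable. Assumptions 1 and 2 are in force from here on, so the following quantities are finite:

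$$c_k\triangleq a_k+\beta\rho_k\eta_k\|\lambda^*\|_1,\qquad R\triangleq\Big(\|\lambda_0-\lambda^*\|^2+2\sum_{k\ge0}c_k\Big)^{1/2},\qquad C\triangleq3R+\sqrt m\sum_{k\ge0}\beta\rho_k\eta_k.$$

## 3 RATE ANALYSIS

### 3.1 Preliminary Results

All the rates come from the following two inequalities.

**Lemma 3 (One iteration)** *For every $k\ge0$,*

$$\rho_k\,g(\mathbf x_{k+1})\le\lambda_{k+1}-\lambda_k-e_k+\beta\rho_k\eta_k\mathbf 1,\tag{7}$$

$$\rho_k\,\mathbb E[f(\mathbf x_{k+1})-\mathcal D_{\rho_k}(\lambda_k)]\le\tfrac12\mathbb E\left[\|\lambda_k\|^2-\|\lambda_{k+1}\|^2\right]+a_k.\tag{8}$$

*Proof.* Inequality (7) follows from $\lambda_{k+1}\ge u_k+e_k$ and (3). Next, step [1] together with (2) and (5) gives

$$\rho_k\,\mathbb E[f_{\eta_k}(\mathbf x_{k+1})-\mathcal D_{\rho_k}(\lambda_k)]\le\tfrac12\mathbb E\left[\|\lambda_k\|^2-\|\Pi_+(u_k)\|^2\right]+\rho_k\epsilon_k\eta_k^b.$$

Since $u_k+e_k\le\Pi_+(u_k)+e_k$, relations (1) and (6) give

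$$\mathbb E\|\lambda_{k+1}\|^2\le\mathbb E\|\Pi_+(u_k)+e_k\|^2\le\mathbb E\|\Pi_+(u_k)\|^2+\nu^2\rho_k^2/M_k.$$

These two displays and $f\le f_{\eta_k}+\beta\eta_k$ yield (8). □

**Lemma 4 (Dual gaps and multipliers)** *For every $K\ge0$,*

$$\sum_{k=0}^{K-1}\rho_k\,\mathbb E[f^*-\mathcal D_{\rho_k}(\lambda_k)]+\tfrac12\mathbb E\|\lambda_K-\lambda^*\|^2\le\tfrac12\|\lambda_0-\lambda^*\|^2+\sum_{k=0}^{K-1}c_k.\tag{9}$$

*In particular, $\|\lambda_K-\lambda^*\|_{L^2}\le R$.*

*Proof.* Take the inner product of (7) with $\lambda^*\ge0$, take expectations, and add (8). By (4) and $\mathbb E[e_k]=0$,

$$\rho_k\,\mathbb E[f^*-\mathcal D_{\rho_k}(\lambda_k)]\le\tfrac12\mathbb E\left[\|\lambda_k-\lambda^*\|^2-\|\lambda_{k+1}-\lambda^*\|^2\right]+c_k.\tag{10}$$

Summing gives (9). The sum on the left of (9) is nonnegative by (5), which gives the last claim. □

### 3.2 Rates Under Constant $\rho_k$

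In this subsection $\rho_k=\rho$, $K\ge1$, and

$$\bar\lambda_K\triangleq\frac1K\sum_{k=0}^{K-1}\lambda_k,\qquad\bar{\mathbf x}_K\triangleq\frac1K\sum_{k=0}^{K-1}\mathbf x_{k+1}.$$

**Proposition 5 (Dual sub-optimality)** *The iterates of (VR-AL) satisfy*

$$0\le\mathbb E[f^*-\mathcal D_\rho(\bar\lambda_K)]\le\frac1{\rho K}\Big(\tfrac12\|\lambda_0-\lambda^*\|^2+\sum_{k=0}^{K-1}c_k\Big)\le\frac{R^2}{2\rho K}.$$

*Proof.* The lower bound is (5). For the upper bound, divide (9) by $\rho K$ and use the concavity of $\mathcal D_\rho$. □

**Proposition 6 (Primal infeasibility)** *The iterates of (VR-AL) satisfy*

$$\mathbb E[d_-(g(\bar{\mathbf x}_K))]\le\|d_-(g(\bar{\mathbf x}_K))\|_{L^2}\le\frac C{\rho K}.$$

*Proof.* Summing (7) and using the convexity of $g$,

$$\rho K\,g(\bar{\mathbf x}_K)\le(\lambda_K-\lambda_0)-\sum_{k=0}^{K-1}e_k+\sum_{k=0}^{K-1}\beta\rho\eta_k\mathbf 1.$$

Lemma 4 gives $\|\lambda_K-\lambda_0\|_{L^2}\le2R$. By (6) the $e_k$ are orthogonal in $L^2$, so $\|\sum_ke_k\|_{L^2}^2\le2\sum_ka_k\le R^2$. The right side therefore has $L^2$ norm at most $C$, and (1) completes the proof. □

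**Proposition 7 (Primal sub-optimality)** *The iterates of (VR-AL) satisfy*

$$-\frac{C\|\lambda^*\|}{\rho K}\le\mathbb E[f(\bar{\mathbf x}_K)]-f^*\le\frac1{\rho K}\Big(\tfrac12\|\lambda_0\|^2+\sum_{k=0}^{K-1}a_k\Big).$$

*Proof.* For the upper bound, sum (8) and use $\mathcal D_\rho\le f^*$ and the convexity of $f$. For the lower bound, (4) gives

$$f^*-f(\mathbf x)\le(\lambda^*)^\top\Pi_+(g(\mathbf x))\le\|\lambda^*\|\,d_-(g(\mathbf x))\qquad\text{for all }\mathbf x\in\mathcal X.\tag{11}$$

Set $\mathbf x=\bar{\mathbf x}_K$ and apply Proposition 6. □

This proves the main result. The next three remarks compare it with the original statements.

**Remark (Indexing and constants).** Zhang and Shanbhag state their primal results for the mean of $\mathbf x_0,\dots,\mathbf x_{K-1}$, while their proofs average $\mathbf x_1,\dots,\mathbf x_K$, as we do. The former mean equals $\frac1K\mathbf x_0+\frac{K-1}K\bar{\mathbf x}_{K-1}$. By convexity, using it adds $d_-(g(\mathbf x_0))/K$ and $(f(\mathbf x_0)-f^*)/K$ to the upper bounds in Propositions 6 and 7, and (11) still applies. All rates remain $\mathcal O(1/K)$.

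Their constants satisfy $B_\lambda\ge\sqrt{2\rho\epsilon_k\eta_k^b}+\nu\rho/\sqrt{M_k}$ and $b_\lambda\ge\|\lambda^*\|_1$. Hence $c_k/\rho$ and $a_k/\rho$ are no larger than the corresponding summands in their Propositions 9 and 11. Their Proposition 9 prints the coefficient of $\|\lambda_0-\lambda^*\|^2$ as $1/K$, although its telescoping step gives $1/(2\rho K)$. The next example shows that the factor $1/(2\rho)$ is needed.

**Remark (Sharpness).** Take $f(x)=-x$, $g(x)=x$, $\mathcal X=[-1,1/\rho]$ and $\lambda_0=0$, with no noise, smoothing error or subproblem error. Then $f^*=0$ and $\lambda^*=1$. The iterates are $x_1=1/\rho$, and $\lambda_k=1$, $x_{k+1}=0$ for $k\ge1$. Thus $d_-(g(\bar x_K))=f^*-f(\bar x_K)=1/(\rho K)$, so the primal order $1/K$ is attained. Also $f^*-\mathcal D_\rho(\bar\lambda_1)=1/(2\rho)$, which equals the leading term of Proposition 5 at $K=1$.

**Remark (Biased samples).** The original proof uses the sampling only through the bound $\|e_k\|_{L^2}\le s_k\triangleq\nu\rho_k/\sqrt{M_k}$, with $\sum_ks_k<\infty$. Under that condition we can also drop the zero mean in (6). Inequalities (7), (8) and (10) hold with $(\Pi_+(u_k),0)$ in place of $(\lambda_{k+1},e_k)$, and $\|\lambda_{k+1}-\Pi_+(u_k)\|_{L^2}\le s_k$. So $r_k\triangleq\|\lambda_k-\lambda^*\|_{L^2}$ satisfies $r_{k+1}\le(r_k^2+2c_k)^{1/2}+s_k$. By induction,

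$$r_k\le\Big(r_0^2+2\sum_{j<k}c_j\Big)^{1/2}+\sum_{j<k}s_j,$$

which is bounded. Restoring $\lambda_{k+1}$ then costs $\mathcal O(s_k)$ in (8) and (10), and a vector of $L^2$ norm at most $s_k$ in (7). These costs are summable, so only the constants change.

### 3.3 Rates Under Increasing $\rho_k$

Lemma 3, used without summation, controls the last iterate.

**Proposition 8 (Last iterate)** *For any parameter sequences satisfying Assumption 2 and every $k\ge0$,*

$$\|d_-(g(\mathbf x_{k+1}))\|_{L^2}\le\frac C{\rho_k},\qquad-\frac{C\|\lambda^*\|}{\rho_k}\le\mathbb E[f(\mathbf x_{k+1})]-f^*\le\frac{(R+\|\lambda^*\|)^2}{\rho_k}.$$

*In particular, both errors decay geometrically when $\rho_k$ grows geometrically.*

*Proof.* By Lemma 4 and (6), the right side of (7) has $L^2$ norm at most $2R+R+\sqrt m\beta\rho_k\eta_k\le C$. The infeasibility bound follows from (1), and the lower bound then follows from (11). The upper bound follows from (8), since $\mathcal D_{\rho_k}\le f^*$, $\|\lambda_k\|_{L^2}\le R+\|\lambda^*\|$ and $a_k\le R^2/2$. □

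## 4 CONCLUDING REMARKS

The rates of (VR-AL) come from three telescoping sums: (7) for the infeasibility, (8) for the objective, and their combination (10) for the dual gap and the multipliers. For a constant penalty, it suffices that $\epsilon_k\eta_k^b$, $\eta_k$ and $1/M_k$ decay like $k^{-(1+\delta)}$ for some $\delta>0$, where the original condition calls for $k^{-(2+\delta)}$. The almost sure convergence of the multipliers, an auxiliary claim in Lemma 8 of Zhang and Shanbhag (2024), is not needed and is not addressed here. As in that paper, $K$ counts outer iterations, and the total sample complexity depends on the solver used in step [1].
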